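# A SORTING BARRIER FOR BILEVEL THRESHOLDING OVER THE REALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel thresholding approximates a vector of length $p$, divided into $n$ groups of size $g$, by $s_1$ of its coordinates taken from $s_2$ groups. Hegde gave a nearly-linear time algorithm that respects the group budget but relaxes the feature budget and the error. We determine how far this trade-off can be improved for every fixed $s_2\ge2$, with $n\ge 2s_2$. Allow $(1+\gamma)s_1$ features and $1+\varepsilon$ times the optimal squared error. For deterministic or zero-error algebraic computation trees, the worst-case complexity over $s_1$ is
$$\Theta\big(p\log(2+M)\big),\qquad M=\min\{n,\ g,\ 1/(\gamma+n\varepsilon)\}.$$
The lower bound is unconditional. It extends to growing $s_2\le n/2$, provided $s_2\le g$ or $\gamma=0$. For exact thresholding with $g\le n$, we also show that bounded-error algorithms need $\Omega(p\log g)$ linear tests, and $\Omega(p)$ bits of memory in a constant number of passes over an adversarially ordered stream. In contrast, one additional *group* suffices to match the optimal error in $O(p)$ time, for all budgets.

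## 1. INTRODUCTION

### 1.1. Motivation

Hard thresholding is cheap because it does not require sorting. The $s_1$ largest coordinates of a vector can be found by selection in linear time [3], and so can its $s_2$ heaviest groups.

Imposing both budgets appears to cost more. The exact dynamic program of Xiang, Yang and Ye [2] takes $O(ps_1s_2)$ time. Hegde [1] instead searches over Lagrangian relaxations, each solved by a routine called KEEPHEAVY. For inputs of logarithmic precision, this takes $O(p\log p)$ time. It returns at most $(1+\gamma)s_1$ features in $s_2$ groups, with squared error at most $1+1/\gamma$ times the optimum, plus an additive tolerance.

The two losses in this guarantee cannot both be made small. One would like to know what it costs to reduce them, and whether bilevel thresholding is really harder than its single-level versions. We know of no earlier unconditional superlinear lower bound for the problem.

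### 1.2. Our contributions

1. **A time lower bound.** Let $2\le s_2\le n/2$, with $s_2\le g$ or $\gamma=0$. Every deterministic or zero-error algebraic computation tree needs $\Omega(p\log(2+M))$ steps (Theorem 1). For exact thresholding with $n=g$, this is $\Omega(p\log p)$.
2. **Bounded-error lower bounds.** For exact thresholding with $g\le n$, the time bound also holds for bounded-error algorithms whose tests are linear in the squared coordinates (Theorem 2). In this regime, constant-pass streaming algorithms need linear memory (Theorem 3).
3. **Matching algorithms.** For every fixed $s_2$, Theorem 1 is tight in $n$, $g$, $\gamma$ and $\varepsilon$ simultaneously. It is also tight in a range of polynomially large $s_2$ (Theorem 4).
4. **The role of the group budget.** With $s_1$ features and $s_2+1$ groups, linear time suffices to match the optimal error (Theorem 5). The barrier therefore depends on keeping the group budget exact, as [1] does.

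**Table 1.** *Bounds for bilevel thresholding. The $\Theta$ bounds are for algebraic computation trees with fixed $s_2\ge2$ and $n\ge2s_2$, in the worst case over $s_1$.*

| Features | Groups | Error at most | Time | Reference |
|---|---|---|---|---|
| $s_1$ | $s_2$ | $OPT$ | $O(ps_1s_2)$ | [2] |
| $(1+\gamma)s_1$ | $s_2$ | $(1+1/\gamma)OPT$ + tolerance | $O(p\log p)$ | [1] |
| $s_1$ | $s_2$ | $OPT$ | $\Theta(p\log(2+\min\{n,g\}))$ | Thms. 1, 4 |
| $(1+\gamma)s_1$ | $s_2$ | $(1+\varepsilon)OPT$ | $\Theta(p\log(2+M))$ | Thms. 1, 4 |
| $s_1$ | $s_2+1$ | $OPT$ | $O(p)$ | Thm. 5 |

### 1.3. Our techniques

We construct instances in which many ways of dividing the feature budget between two groups are almost equally good. A correct algorithm must then certify, for many $t$ at once, that the $t$ largest entries of each data group do not have too large a sum.

The inputs with this property form a convex set, so Ben-Or's method of counting connected components [4] does not apply directly. For exact algorithms, intersecting with a sphere isolates many points. For approximate algorithms, the neighborhoods of these points can merge. We show, however, that every point of the intersection has at most half of its coordinates at half-integers. A counting lemma shows that this weaker property is enough. Its proof adapts the cube-counting argument behind Vitushkin's entropy bounds; see [5].

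The algorithms combine standard tools. They sort each group only as finely as the accuracy requires, and then exploit concavity.

## 2. BACKGROUND

The coordinates of $x\in\mathbb R^p$ are partitioned into groups $G_1,\dots,G_n$ of size $g$. We call $a_i=x_i^2$ the *weight* of coordinate $i$. For a support $\Omega\subseteq[p]$, let $\mathbb G(\Omega)$ be the number of groups it meets, and let $\mathrm{err}(\Omega)=\sum_{i\notin\Omega}a_i$. For positive integer budgets, define
$$OPT=\min\{\mathrm{err}(\Omega):\ |\Omega|\le s_1,\ \mathbb G(\Omega)\le s_2\}.$$
For $\gamma,\varepsilon\ge0$, a *$(\gamma,\varepsilon)$-solution* is a support with
$$|\Omega|\le(1+\gamma)s_1,\qquad \mathbb G(\Omega)\le s_2,\qquad \mathrm{err}(\Omega)\le(1+\varepsilon)OPT.$$
Unlike in [1], $\varepsilon$ is a relative error. Throughout, $M=\min\{n,g,1/(\gamma+n\varepsilon)\}$, with $1/0=\infty$. We write $\mathrm{top}_t(z)$ for the sum of the $t$ largest entries of $z$.

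An *algebraic computation tree* applies $+,-,\times,\div,\sqrt{\ }$ to inputs, real constants and earlier results, and branches on signs. Each step has unit cost, and each leaf is labeled by a support. The tree may depend on all parameters other than $x$. A *zero-error* algorithm is a distribution over correct trees and is charged its expected cost. We use the following result.

**Ben-Or's theorem [4].** *If an algebraic computation tree of depth $T$ decides membership in $W\subseteq\mathbb R^N$, then $W$ has at most $2^{O(T+N)}$ connected components.*

Earlier hardness results for structured sparsity concern other models. Projection with overlapping groups is NP-hard [9, 10]. Exact tree-sparse projection is as hard as $(\min,+)$-convolution [11], although the hypothesis that this convolution needs essentially quadratic time has been refuted [12]. On the algorithmic side, Lagrangian methods are exact for separated sparsity [13]. If each group has its own feature budget, two rounds of selection suffice [14].

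The closest lower bound techniques are those for membership in polyhedra [6, 7]. Cucker and Grigoriev [8] treat a different form of approximation, namely approximate evaluation of piecewise polynomial functions.

## 3. LOWER BOUNDS FOR BILEVEL PROJECTION

### 3.1. The hard instances

All three lower bounds use one construction. Its parameters are positive integers $m\le g/5$ and $K\ge2$, a reference vector $v\in[1,K]^m$, a set $P\subseteq\{0,\dots,m-1\}$ containing $0$, and a bonus $0<b\le Km$. Put
$$s_1=5m+s_2-2,\qquad n'=n-|P|-(s_2-2),\qquad N=n'm,$$
and suppose $n'\ge1$. Given $y=(y^1,\dots,y^{n'})\in[1,K]^N$, create the following groups. All unspecified weights are zero, and $x_i=\sqrt{a_i}$.

- *Data group $j\in[n']$* contains $4m$ weights equal to $K$, together with the $m$ entries of $y^j$.
- *Probe $t\in P$* contains $m-t$ equal weights. Their total is $3Km-\mathrm{top}_t(v)$ if $t>0$, and $3Km+b$ if $t=0$.
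- Each of $s_2-2$ *anchor* groups contains a single weight $11Kmn$.

Define the excess
$$\Delta(y)=\max_{j\in[n'],\,t\in P}\big(\mathrm{top}_t(y^j)-\mathrm{top}_t(v)\big)\ge0.$$

**Lemma 1.** *We have $OPT\le5Kmn$. Suppose that $|\Omega|\le s_1+r$, $\mathbb G(\Omega)\le s_2$ and $\mathrm{err}(\Omega)\le OPT+\xi$, where $r\ge0$ and $0\le\xi\le5Kmn$. Let $\rho=Kr+\xi$. If $\Omega$ meets probe $0$, then $\Delta(y)\le b+\rho$. Otherwise, $\Delta(y)\ge b-\rho$.*

*Proof.* Every group other than an anchor has total weight at most $5Km$. Keeping only the anchor weights therefore shows $OPT\le5Kmn$. Hence $\mathrm{err}(\Omega)\le10Kmn$, so $\Omega$ contains all anchor weights. Outside the anchor groups, it has at most $5m+r$ coordinates, in at most two groups.

For a support containing the anchor weights, define its *gain* as the remaining weight it keeps, minus $7Km$. Let $\Omega_{j,t}$ consist of the anchor weights, the nonzero weights of probe $t$, the $4m$ fixed weights of data group $j$, and the $t$ largest entries of $y^j$. This support satisfies both budgets. Its gain is $b$ if $t=0$, and $\mathrm{top}_t(y^j)-\mathrm{top}_t(v)$ otherwise. Consequently,
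$$\mathrm{gain}(\Omega)\ge\max\{b,\Delta(y)\}-\xi.\tag{1}$$

If $\Omega$ meets no probe, its gain is at most $K(5m+r)-7Km\le Kr$. If it meets no data group, its gain is at most $6Km+b-7Km\le0$.

In the remaining case, $\Omega$ meets one probe $t$ and one data group $j$. Nonzero probe weights are at least $2K$. Thus $\Omega_{j,t}$ contains the $5m$ largest weights of these two groups, and each further weight is at most $K$. This gives $\mathrm{gain}(\Omega)\le\mathrm{gain}(\Omega_{j,t})+Kr$.

In all cases, the gain is at most $b+Kr$ if $\Omega$ meets probe $0$, and at most $\Delta(y)+Kr$ otherwise. Comparing with (1) proves the lemma. ∎

### 3.2. The time–accuracy trade-off

A *coordinate flat* is a subset of $\mathbb R^N$ obtained by fixing some coordinates, possibly none. A *half-integer* is an element of $\mathbb Z+\frac12$.

**Lemma 2.** *Let $W\subseteq[1,K]^N$. Suppose that $W\cap L$ has at most $C$ connected components for every coordinate flat $L$, and that every point of $W$ has at most $D$ half-integer coordinates. Then $|W\cap\mathbb Z^N|\le C\,3^NK^D$.*

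*Proof.* For $w\in W\cap\mathbb Z^N$, let $B_w$ be the closed unit cube centered at $w$. Choose $z\in W\cap B_w$ with as many half-integer coordinates as possible, and let $I$ be the set of these coordinates. Put $L=\{y:y_I=z_I\}$, and let $Z$ be the component of $W\cap L$ containing $z$.

The set $Z\cap B_w$ is nonempty and closed in $Z$. By the choice of $z$, each of its points satisfies $|y_i-w_i|<\frac12$ for all $i\notin I$. It is therefore also open in $Z$, and so equals $Z$. It follows that $Z$ determines $w_i$ for all $i\notin I$. For $i\in I$, we have $w_i=z_i\pm\frac12$.

Thus $w$ is determined by $I$, $z_I$, $Z$ and $|I|$ signs. The number of choices is at most $\sum_{k\le D}\binom Nk K^kC\,2^k\le C\,3^NK^D$. ∎

**Theorem 1.** *Let $2\le s_2\le n/2$, and suppose $s_2\le g$ or $\gamma=0$. There is a budget $s_1$ for which every deterministic or zero-error algebraic computation tree that finds $(\gamma,\varepsilon)$-solutions has worst-case cost $\Omega(p\log(2+M))$. The implied constant is absolute.*

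*Proof.* On input $0$, the output misses at least $p/2$ coordinates. The tree must read each of them. Otherwise, changing an unread one to $1$ gives an input with $OPT=0$ on which the output has error $1$. This proves an $\Omega(p)$ bound, so we may assume that $M$ exceeds a large absolute constant.

*Parameters.* Set
$$K=\lfloor\sqrt M/27\rfloor,\qquad Q=48K^2,\qquad d=\lfloor g/(5Q)\rfloor,\qquad m=Qd.$$
Then $Q<M/15$ and $g/10\le m\le g/5$. Take $P=\{0,d,\dots,m-d\}$ and $b=Kd$. Let $v$ contain each of $1,\dots,K$ exactly $m/K$ times. We have $n'\ge n/3$, and hence $N\ge p/30$.

Lemma 1 applies to every $(\gamma,\varepsilon)$-solution, with $r=\gamma s_1$ and $\xi=5Kmn\varepsilon$. Since $s_2\le g$ or $\gamma=0$, we have $r\le15m\gamma$. Therefore
$$\rho\le15Km(\gamma+n\varepsilon)\le15Km/M<Km/Q=b.$$

Call $y$ a *shuffle* of $v$ if every $y^j$ is a permutation of $v$. The number of shuffles is
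$$\left(\frac{m!}{((m/K)!)^K}\right)^{n'}\ge(K/e)^N.\tag{2}$$

*What a leaf certifies.* Fix a correct tree and a leaf of depth at most $T$ reached by a shuffle. Shuffles have excess $0<b-\rho$, so the label of this leaf meets probe $0$. Hence **every** $y\in[1,K]^N$ reaching the leaf has $\Delta(y)\le2b$.

Any $t\in\{0,\dots,m\}$ can be rounded down to an element of $P$ by subtracting at most $d$. This lowers $\mathrm{top}_t(y^j)$ by at most $Kd=b$. Thus $\mathrm{top}_t(y^j)\le\mathrm{top}_t(v)+3b$ for all $j$ and $t$. Using $\sum_i(z_i-\ell)_+=\max_t(\mathrm{top}_t(z)-\ell t)$, we obtain, for every real $\ell$,
$$\sum_i(y^j_i-\ell)_+\le\sum_i(v_i-\ell)_++3b.\tag{3}$$

For $z\in[0,K]$ with fractional part $\{z\}$, we have the identity
$$z+2\sum_{\ell=1}^{K-1}(z-\ell)_+=z^2+\{z\}(1-\{z\}).$$
Indeed, both sides equal $(2k+1)z-k(k+1)$ on $[k,k+1]$. Add the inequalities (3), with coefficient $1$ for $\ell=0$ and coefficient $2$ for $\ell=1,\dots,K-1$, and sum over $j$. Since $v$ is integral,
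$$\|y\|_2^2+\sum_{i=1}^N\{y_i\}(1-\{y_i\})\le n'\|v\|_2^2+6Kbn'=n'\|v\|_2^2+N/8.\tag{4}$$

*Counting.* Let $W$ be the set of $y\in[1,K]^N$ that reach the leaf and satisfy $\|y\|_2^2=n'\|v\|_2^2$. It contains every shuffle that reaches the leaf. A half-integer coordinate contributes $1/4$ to the sum in (4), so points of $W$ have at most $N/2$ such coordinates.

For any coordinate flat $L$, membership in $W\cap L$ can be decided in depth $T+O(N)$. First test the box, sphere and flat conditions. Then take the square roots of the $y_i$ and follow the path to the leaf, treating the other input coordinates as constants and rejecting at any deviation.

By Ben-Or's theorem and Lemma 2, at most $2^{O(T+N)}K^{N/2}$ shuffles reach the leaf. There are at most $3^T$ leaves of depth at most $T$. So the tree stops within $T$ steps on at most $2^{O(T+N)}K^{N/2}$ shuffles in total.

Take $T=cN\log K$ for a small absolute constant $c>0$. For large $K$, (2) shows that at least half of the shuffles need more than $T=\Omega(p\log M)$ steps. This holds for every correct tree, so averaging also gives the zero-error bound. ∎

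### 3.3. Bounded-error algorithms

A *linear decision tree* branches on the signs of affine functions of the weights $a_i$, at unit cost per test. The next proof uses perturbations of successively smaller orders, as in [7].

**Theorem 2.** *Let $2\le s_2\le n/2$ and $g_0\le g\le n$, where $g_0$ is an absolute constant. For some $s_1$, every randomized linear decision tree that finds an optimal support with probability at least $2/3$ on every input has depth $\Omega(p\log g)$.*

*Proof.* Take $m=\lfloor g/5\rfloor$, $K=m+2$, $v=(m+1,m,\dots,2)$, $P=\{0,\dots,m-1\}$ and $b=1/2$. Then $n'\ge3n/10$ and $N=\Omega(p)$. Let $y$ be a shuffle of $v+be_1$.

Number the pairs $(j,t)$ with $j\in[n']$ and $1\le t<m$ by $i=1,\dots,N'$, where $N'\ge N/2$. Let $u_i\in\mathbb R^N$ have $+1$ at the $t$-th largest entry of $y^j$, $-1$ at the next largest, and zeros elsewhere. For small coefficients $\theta_i$,
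$$\Delta\Big(y+\sum_i\theta_iu_i\Big)=b+\max_i\theta_i.$$
Put $z_0=y-\sum_k\eta^ku_k$ and $z_i=z_0+2\eta^iu_i$, for small $\eta>0$. By Lemma 1, optimal supports meet probe $0$ at $z_0$ and miss it at $z_i$. These two inputs therefore reach different leaves with probability at least $1/3$.

In each deterministic tree, the two paths stabilize as $\eta\to0$. By bounded convergence and averaging, some tree has different limiting paths for at least a third of all pairs $(y,i)$. For at least a sixth of the shuffles $y$, this happens for at least $N'/6$ indices $i$.

For such a pair $(y,i)$, let $h$ be the test at which the paths separate, and let $h'$ be its linear part. As polynomials in $\eta$, the values $h(z_0)$ and $h(z_i)$ differ only in the coefficient of $\eta^i$. Their limiting signs differ, so
$$h(y)=0,\qquad h'(u_k)=0\ \ (k<i),\qquad h'(u_i)\ne0.$$
The linear parts obtained for different $i$ are thus independent. Hence $y$ lies in an affine subspace of codimension at least $N/12$, defined by some of the tests on the limiting path of $z_0$.

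A tree of depth $T$ gives at most $3^T2^T$ such subspaces. Each contains at most $m^{11N/12}$ shuffles, since some set of at most $11N/12$ coordinates determines its points. Therefore $6^Tm^{11N/12}\ge(m/e)^N/6$, which gives $T=\Omega(N\log m)$. ∎

The last lower bound places no restriction on the operations used.

**Theorem 3.** *Let $2\le s_2\le n/2$ and $n,g\ge20$. For some $s_1$, the following holds. Suppose an algorithm with $S$ bits of memory makes $R$ passes over the coordinates, given in adversarial order with $O(\log p)$ bits each. If it then reports the groups of an optimal support with probability at least $2/3$, then $RS=\Omega(n\min\{n,g\})$.*

*Proof.* Let $k=\lfloor\min\{n,g\}/20\rfloor$. Take $m=4k$, $K=2k+1$, $P=\{0,\dots,m-1\}$ and $b=3/2$. Let $v$ contain each of $2,4,\dots,2k$ four times. Again $n'\ge3n/10$.

Alice and Bob hold $\alpha,\beta\in\{0,1\}^{n'\times k}$. For each $\ell\in[k]$, Alice supplies the entries $2\ell\pm\alpha_{j\ell}$ of $y^j$, and Bob supplies $2\ell\pm\beta_{j\ell}$. These quadruples can be listed consecutively in sorted order. Within a quadruple, the successive values of $\mathrm{top}_t(y^j)-\mathrm{top}_t(v)$ are
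$$\max\{\alpha_{j\ell},\beta_{j\ell}\},\quad\alpha_{j\ell}+\beta_{j\ell},\quad\max\{\alpha_{j\ell},\beta_{j\ell}\},\quad0.$$
So $\Delta(y)\le1$ if $\alpha$ and $\beta$ are disjoint, and $\Delta(y)=2$ otherwise.

Round each $x_i$ to $O(\log p)$ bits, so that the absolute changes in the weights sum to at most $1/8$. An optimal support for the rounded vector satisfies Lemma 1 with $r=0$ and $\xi=1/4$. It therefore meets probe $0$ exactly when $\alpha$ and $\beta$ are disjoint.

With Alice's coordinates placed first, the players can simulate the algorithm using $O(RS)$ bits of communication. Bounded-error set disjointness on $n'k$ elements requires $\Omega(n'k)$ bits [15]. ∎

This also limits the method of [1] directly. At a threshold $\lambda$, KEEPHEAVY ranks the groups by the scores
$$c_j(\lambda)=\sum_{i\in G_j}(a_i-\lambda)_+.$$
The players can compute all these scores, and the number of weights above $\lambda$ in each group, with $O(n\log p)$ bits. Any exact method that chooses its groups from these statistics alone must therefore try $\Omega(\min\{n,g\}/\log p)$ thresholds, even adaptively. For $n=g$ this is $\Omega(\sqrt p/\log p)$, whereas the approximation in [1] uses $O(\log p)$.

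## 4. MATCHING ALGORITHMS

The algorithms in this section are deterministic. They run within the stated bounds on a real RAM, and so also as algebraic computation trees.

### 4.1. Keeping the group budget

**Theorem 4.** *Let $2\le s_2\le n/2$, and let $s_1$ be arbitrary.*

*(a) A $(\gamma,\varepsilon)$-solution can be found in time $O(s_2\,p\log(2+M)+s_2^2p)$.*

*(b) For $0<\gamma\le1$, a $(\gamma,0)$-solution can be found in time $O(p\log(2+1/\gamma)+s_2^3\gamma^{-2}\log(2g))$.*

*Proof.* Let $f_j(k)$ be the sum of the $k$ largest weights in $G_j$. The exact problem is to maximize $\sum_jf_j(k_j)$, subject to $\sum_jk_j\le s_1$ and at most $s_2$ nonzero $k_j$. We use two tools.

*Partial sorting.* A *cut* is a position in the sorted order of a group, specified either by its rank or by a bound on the weight that follows it. One cut can be found in linear time by ordinary or weighted selection. Finding the middle cut and recursing gives $q=O(g)$ cuts in time $O(g\log(2+q))$; compare [18]. We always include the cuts $0$ and $g$. Let $\hat f_j$ interpolate $f_j$ linearly between cuts. It is concave, is at most $f_j$, and equals $f_j$ at the cuts.

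*Concave dynamic programming.* The problem with $\hat f_j$ in place of $f_j$ is solved by
$$V_j(c,w)=\max\Big\{V_{j-1}(c,w),\ \max_{0\le k\le\min\{g,w\}}\big(V_{j-1}(c-1,w-k)+\hat f_j(k)\big)\Big\},$$
where $V_0=0$ and $V_j(0,\cdot)=0$. We only need $c\le s_2$ and $w\le s_2g$. The $(\max,+)$-convolution of an arbitrary sequence with a concave sequence takes linear time [16, 17], so the total cost is $O(s_2^2p)$. We output the $k_j$ largest weights of each chosen group. Their sum is at least the computed value.

We now give four algorithms.

*(i) Dependence on $g$.* Use every rank as a cut. The result is exact, and sorting costs $O(p\log(2+g))$.

*(ii) Dependence on $n$.* Let $B=\binom n{s_2}$. If $B^2>g$, then $\log g=O(s_2\log n)$, and we use (i).

Otherwise, split all $p$ weights by rank into $B$ blocks of size $O(p/B)$, in time $O(p\log B)$. Record the count and sum of the weights of each group in each block. For each set of $s_2$ groups, scan this table to find the block in which their count reaches $s_1$, if there is one. Selection within that block gives the sum of their $s_1$ largest weights. Over all sets, this costs $O(B(s_2B+p/B))=O(p)$. The best set is exactly optimal, and the total time is $O(s_2p\log n)$.

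*(iii) Dependence on $\gamma>0$.* First cut each group at the powers of two, from largest to smallest, in $O(g)$ time. Between $2^i$ and $2^{i+1}$, add cuts at spacing $\max\{1,\lfloor\gamma2^i\rfloor\}$. Each such block receives $O(1+1/\gamma)$ cuts, so the total cost is $O(p\log(2+1/\gamma))$.

Every rank $k$ can be rounded up to a cut that is at most $(1+\gamma)k$. Rounding an optimal solution in this way loses no weight. Hence the dynamic program with budget $\lfloor(1+\gamma)s_1\rfloor$ returns a $(\gamma,0)$-solution.

*(iv) Dependence on $\varepsilon>0$.* Take the $s_2$ heaviest groups, keep the $s_1$ largest weights in their union, and let $E$ be the resulting error. The total weight $U$ outside these groups is at most $OPT$. Restricting an optimal support to these groups shows that
$$OPT\le E\le OPT+U\le2\,OPT.$$
If $E=0$, we are done. Otherwise, put $h=\varepsilon E/(2s_2)$ and $E_j=\min\{f_j(g),E\}$. For $i=0,\dots,\lceil E_j/h\rceil$, cut group $j$ at the least $k$ with $f_j(g)-f_j(k)\le ih$. If this asks for more than $g$ cuts, sort the group instead.

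An optimal solution discards weight at most $E_j$ from group $j$. Its rank $k_j$ can therefore be lowered to a cut at a loss of at most $h$. The total loss is at most $s_2h\le\varepsilon\,OPT$, so the dynamic program returns a $(0,\varepsilon)$-solution.

Since $\sum_jE_j\le s_2E+U\le(s_2+1)E$, the average number of cuts per group is $O(1+s_2^2/(n\varepsilon))$. By concavity of the logarithm, partial sorting costs $O(p\log(2+s_2^2/(n\varepsilon)))$.

Finally, $\min\{n,g,1/\gamma,1/(n\varepsilon)\}\le2M$. Choosing the appropriate algorithm proves (a).

For (b), use the cuts of (iii) with $\gamma/2$ in place of $\gamma$. They are the same in every group, and their number $q\le g+1$ is $O(\gamma^{-1}\log(2g))$. For each cut $k>0$, retain only the $s_2$ pairs $(j,k)$ with the largest $f_j(k)$. This takes $O(nq)=O(p)$ time. It loses nothing: if a solution uses a discarded pair $(j,k)$, some retained group for $k$ is unused and can replace $j$.

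Give $(j,k)$ the rounded size $\lfloor k/\theta\rfloor$, where $\theta=\gamma s_1/(2s_2)$. Allow total rounded size $(1+\gamma/2)s_1/\theta\le3s_2/\gamma$. The optimum, rounded up to cuts, fits this budget. Any solution that fits it has true size at most $(1+\gamma/2)s_1+s_2\theta=(1+\gamma)s_1$. A direct dynamic program over the groups uses $O(s_2^2/\gamma)$ operations for each of the at most $s_2q$ retained pairs. This proves (b). ∎

Part (a) matches Theorem 1 for every fixed $s_2$. If $g<s_2$, then $M$ is bounded, and the $\Omega(p)$ argument that opens the proof of Theorem 1 suffices. Part (b) gives the tight bound $\Theta(p\log(1/\gamma))$ for $\varepsilon=0$ whenever
$$2\le s_2\le\min\{n/2,\ g,\ p^{1/4}\},\qquad 2\le1/\gamma\le\min\{n,\ g,\ p^{1/10}\}.$$

### 4.2. Allowing one more group

We now use the relaxation of [1], but round it in favor of the feature budget. The rounding follows the familiar principle that a linear program with two budgets has an almost integral optimum; see, for example, [20].

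**Theorem 5.** *For all $s_1\le p$ and $s_2\le n$, a support with $|\Omega|\le s_1$, $\mathbb G(\Omega)\le s_2+1$ and $\mathrm{err}(\Omega)\le OPT$ can be found in $O(p)$ time.*

*Proof.* Consider the convex function
$$\Phi(\lambda)=\lambda s_1+\max_{\mathbb G(\Omega)\le s_2}\sum_{i\in\Omega}(a_i-\lambda)=\lambda s_1+\mathrm{top}_{s_2}(c(\lambda)).$$
For $\lambda\ge0$, it is at least the weight of every support satisfying both budgets. A maximizing support consists of $s_2$ possibly empty pieces, in groups of highest score. Each piece contains all weights of its group above $\lambda$, and none below. The right and left derivatives of $\Phi$ are $s_1$ minus the smallest and largest size of a maximizer, respectively.

*Finding a minimizer.* Maintain an interval containing a minimizer over $\lambda\ge0$, initially $[0,\max_i a_i]$. Call a weight *live* if it lies strictly inside the interval. For each group, store the count and sum of its weights at or above the upper endpoint.

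If there are $L$ live weights, both derivatives at their median can be computed in $O(n+L)$ time, by selecting among the scores and breaking ties by counts. This either finds a minimizer or halves $L$. After at most $\lceil\log_2g\rceil$ rounds, costing $O(p)$ in total, we have $L\le n$.

Sort the live weights within each group, in $O(n\log(2g))=O(p)$ time. On the remaining interval, the $c_j$ are now explicit maxima of $O(n)$ affine functions in total. Moreover,
$$\Phi(\lambda)=\min_\mu\Big(\lambda s_1+\mu s_2+\sum_j\max\{0,c_j(\lambda)-\mu\}\Big).$$
Zemel's algorithm [19] minimizes a sum of maxima of affine functions of a fixed number of variables, in time linear in the total number of functions. We enforce the interval by adding $2p$ times the distance from $\lambda$ to it, which is another such maximum. This yields a minimizer $\lambda^*$ in $O(n)$ further time.

*Rounding.* At $\lambda^*$, a smallest maximizer $\Omega^-$ has size at most $s_1$. If $\lambda^*=0$, return it. Otherwise, a largest maximizer $\Omega^+$ has size at least $s_1$.

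Transform $\Omega^-$ into $\Omega^+$ one piece at a time, matching common groups with themselves. All groups used by only one of the two supports have the same score, so every intermediate support is a maximizer. Some consecutive supports satisfy $|\Omega'|\le s_1\le|\Omega''|$, and their union meets at most $s_2+1$ groups.

A convex combination $z\in[0,1]^p$ of their indicator vectors has $\sum_iz_i=s_1$, and therefore $\sum_ia_iz_i=\Phi(\lambda^*)$. The $s_1$ largest weights in $\Omega'\cup\Omega''$ sum to at least this value. Return their coordinates. ∎

## 5. DISCUSSION

For fixed $s_2\ge2$, the $O(p\log p)$ running time of [1] is enough for exact thresholding over the reals, and it is necessary when $n=g$. Linear time is possible precisely when $M$ is bounded.

Like the classical bounds for sorting, Theorems 1 and 2 depend on the model. They do not apply to word-RAM algorithms that radix-sort inputs of logarithmic precision. Theorem 3 does apply to such algorithms. We have not determined the complexity for all growing values of $s_2$. Another open question is whether Theorem 2 extends to bounded-error algebraic computation trees.
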